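# Near Time-Optimal Time Governors for Safe Path Following with PhD Position Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that follows a path among obstacles should arrive safely, and it should arrive soon. The time governors of Arslan (2022) guarantee safety and asymptotic convergence, but come with no estimate of the travel time. For general dynamics satisfying a dissipation inequality, we bound their progress from above and below. Our main results concern fully actuated robots of any order that start at rest and use proportional-and-higher-order-derivative (PhD) control with negative real roots and reference-position-only feedback. We analyze a time governor with gain at least $L/\epsilon$, where $L$ is the path length and $\epsilon$ its clearance. We compare it with all monotone time parametrizations that keep the robot in a corridor around the path, including offline and discontinuous ones. On a fixed piecewise $C^2$ path without cusps or self-intersections, it is asymptotically time-optimal as $\epsilon\to0$, leading constant included. The optimal time has order $\epsilon^{-1/2}$ on curved paths and $\log(1/\epsilon)$ on polygons, whereas a fixed gain needs order $1/\epsilon$. On chord-arc paths with boundedly many reversals in each direction, the governor is, at every clearance, within a constant factor of the optimum for a corridor narrower by a constant factor.

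## I. Introduction

Many robots move by first planning a collision-free path and then chasing a reference point that slides along it. The timing of this point decides both safety and speed. If it runs too far ahead, the robot cuts corners, and if it is too cautious, the robot crawls. Arslan [1] settled the safety side with the *time governor*, which advances the reference at a rate proportional to the clearance of the predicted robot motion. The main results of [1], its Propositions 1 and 2, say that the robot never collides and converges to the end of the path. They do not say how long this takes, or whether another timing would be much faster.

In this paper, we keep both guarantees and add explicit travel time bounds. For PhD position feedback, we also prove lower bounds that hold for every time parametrization, and we give a time governor that meets them.

### A. Motivation and Related Literature

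*1) Time Governors and Reference Governors.* Time governors descend from explicit reference governors [2]. They are used with Lyapunov ellipsoids and Vandermonde simplexes [1], [3], [4], and they have been extended to unicycles [5], [6]. Simulations in this line of work indicate that tighter prediction gives faster motion. Recent governors provide finite-time convergence of the reference [7], [8], or enforce safety along a path through barrier functions [9], [10]. To our knowledge, none of these works proves a bound on travel time relative to the best possible timing.

*2) Optimal Path Time-Parametrization.* Classical methods minimize travel time under actuator limits, assuming that the path is tracked exactly [11], [12]. Here the limitation is the lag of a given controller, which pulls the robot off the path. One of our comparisons gives the competitor less room than the governor, as is done in approximate kinodynamic planning [13].

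*3) Contour Error and Curve Approximation.* In machining it is well known that servo lag causes a steady error proportional to curvature times squared speed [14], and that filtering limits cornering speed [15]. Our speed limit is this familiar rule. What we add is a proof that no timing beats it to leading order. The resulting integral of the square root of curvature also governs polygonal approximation [16]. Our proofs borrow the quasihyperbolic length [17], the first-order factorization used for exponential barrier functions [18], and the study of a curve through its height functions [19], [20].

### B. Contributions and Organization of the Paper

Section II defines the minimum travel time. Section III adds two-sided time bounds to the guarantees of [1], under a dissipation inequality (Proposition 1). Section IV contains the main results, all for PhD position feedback from rest:

- an explicit travel time bound for every rectifiable path with positive clearance (Proposition 2);
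- constant-factor optimality against all timings in a narrower corridor, for chord-arc paths with boundedly many reversals (Proposition 3);
- the exact leading term of the minimum travel time, and a governor attaining it, for piecewise $C^2$ chord-arc paths (Proposition 4).

Section V evaluates the bounds on two examples, and Section VI concludes.

## II. Fast and Safe Path Following: Problem Formulation

The free space is a closed set $\mathcal F\subsetneq\mathbb R^d$ with $d\ge2$. The reference path $p:[0,L]\to\mathbb R^d$ is parametrized by arc length and has clearance $\epsilon\in(0,L]$. That is, $\mathcal F$ contains the *corridor*
$$\mathcal C_\epsilon=\{z:\operatorname{dist}(z,p([0,L]))\le\epsilon\}.$$
The robot has state $\mathbf x$ and position $x$. A given controller drives it toward $p(s(t))$.

**Definition 1** *(Schedule and Travel Time).* A *schedule* is a nondecreasing function $s:\mathbb R\to[0,L]$ with $s(t)=0$ for $t\le0$ and $s(t)\to L$ as $t\to\infty$. Jumps are allowed. Its *passage times* are $\tau(u)=\inf\{t:s(t)>u\}$, and its *travel time* is
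$$T=\inf\{t\ge0:\ s(t')\ge L-\epsilon\text{ and }\|x(t')-p(L)\|\le\epsilon\text{ for all }t'\ge t\}.$$

**Definition 2** *(Minimum Travel Time).* Suppose the controller uses only the reference position. A schedule is *$\epsilon$-safe* if the robot, started at rest at $p(0)$, stays in $\mathcal C_\epsilon$. We write $T^*(\epsilon)$ for the infimum of $T$ over all $\epsilon$-safe schedules.

A schedule is $\epsilon$-safe exactly when it avoids collisions in every free space in which $p$ has clearance $\epsilon$. It may be computed offline, and it need not be safe to interrupt. The lower bounds use the following properties of the path.

**Definition 3** *(Path Regularity).* The path is *$\Lambda$-chord-arc* if $|u-u'|\le\Lambda\|p(u)-p(u')\|$ for all $u,u'$. It has *at most $M$ runs* in the unit direction $\nu$ if $[0,L]$ can be cut into $M$ intervals on each of which $\langle\nu,p\rangle$ is monotone.

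A piecewise $C^2$ path without cusps or self-intersections is chord-arc. Here "piecewise" means finitely many pieces, each $C^2$ up to its ends. A convex planar arc has at most three runs in every direction, however many vertices it has.

## III. Fast and Safe Path Following: General Framework

### A. Motion Prediction and the Time Governor

As in [1], a *motion prediction* $\mathcal M(\mathbf x,s)$ is a compact set that contains $p(s)$ and the whole position trajectory obtained from $\mathbf x$ by freezing $s$. We take it to be locally Lipschitz in the Hausdorff metric. Its *safety level* is
$$\sigma(\mathbf x,s)=\min_{z\in\mathcal M(\mathbf x,s)}\operatorname{dist}(z,\mathcal F^c).$$
We study the governor
$$\dot s=\min\{\kappa\,\sigma(\mathbf x,s),\ \kappa(L-s),\ v(s)\},\qquad s(0)=0,\tag{1}$$
where $\kappa>0$ and the speed limit $v$ is either positive and Lipschitz or identically infinite. For $v\equiv\infty$, this is the law of [1] with its two gains equal.

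In this section the dynamics and controller are arbitrary. We assume that closed-loop solutions exist for all time. We also assume that some locally Lipschitz function $R(\mathbf x,s)$ satisfies
$$\mathcal M(\mathbf x,s)\subseteq B(p(s),R),\qquad \dot R\le-\alpha R+\beta\dot s\tag{2}$$
along solutions, with constants $\alpha,\beta>0$. This is a quantitative form of the decay assumption in [1].

For PhD control, with or without reference velocity feedback, (2) holds for every prediction used in [1] or below. One takes for $R$ a multiple of a quadratic Lyapunov norm of $\mathbf x-(p(s),0,\dots,0)$. This error obeys a stable linear equation whose input is bounded by a multiple of $\dot s$.

### B. Safety, Convergence and Rate of Progress

Put $\delta(s)=\min\{\operatorname{dist}(p(s),\mathcal F^c),\,L-s\}$ and $H(u)=\int_0^u ds/\delta(s)$.

**Proposition 1** *(Safety and Progress).* Assume (2) and $\mathcal M(\mathbf x(0),0)\subseteq\mathcal F$. Under (1), the robot stays in $\mathcal F$, $s(t)\to L$, and $x(t)\to p(L)$. Moreover, for every $u<L$,
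$$\frac{H(u)}\kappa\le\tau(u)\le\Big(\frac1\kappa+\frac{2(\beta+1)}\alpha\Big)H(u)+\int_0^u\frac{ds}{v(s)}+\frac2\alpha\log\Big(1+\frac{R_0}{\delta(0)}\Big),\tag{3}$$
where $R_0$ is the initial value of $R$.

*Proof.* The safety argument is that of [1]. If $\sigma>0$ at time $t$, then $x(t)\in\mathcal F$. Otherwise, let $t_0$ be the supremum of the earlier times with $\sigma>0$, or $0$ if there are none. The prediction at $t_0$ lies in $\mathcal F$ by continuity or by hypothesis. It contains $x(t)$, because $s$ is frozen on $[t_0,t]$.

Since $p(s)\in\mathcal M$, we have $\dot s\le\kappa\delta(s)$, which gives the lower bound. For the upper bound, set $z=R/\delta(s)$. Then $\min\{\sigma,L-s\}\ge\delta\,(1-z)^+$. Since $(1-z)^++2z/(1+z)\ge1$, it follows that
$$1\le\frac{\dot s}{v}+\frac{\dot s}{\kappa\delta}+\frac{2z}{1+z}.$$
The function $\delta$ is $1$-Lipschitz, so (2) gives, almost everywhere,
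$$\frac{d}{dt}\log(1+z)\le-\frac{\alpha z}{1+z}+(\beta+1)\frac{\dot s}\delta.$$
Eliminating $z/(1+z)$ and integrating while $s\le u$ proves (3). Hence $s\to L$ and $\dot s\to0$. Then (2) gives $R\to0$, so $x\to p(L)$. ∎

Take $v\equiv\infty$ and $u=L-\epsilon/(2\beta+2)$. Then $H(u)\le L/\epsilon+\log(2\beta+2)$, and $R\le(R_0+\beta L)e^{-\alpha(t-\tau(u))}+\epsilon/2$ for $t\ge\tau(u)$. Thus $T=O(1/\epsilon)$ when the other data are fixed.

In this generality, no schedule has a better order. Consider $\dot x_1=p_1-x_1$ and $\dot x_2=2(p_2-x_2)$ on the path $p(s)=(s,s)/\sqrt2$. Inside the corridor, $|\dot x_1-\dot x_2/2|=|x_2-x_1|\le\sqrt2\,\epsilon$, so $T^*(\epsilon)\ge L/(4\epsilon)-1$. PhD control treats all axes alike, and this permits much faster motion.

## IV. Fast and Safe Path Following: PhD Motion Control and Prediction

### A. PhD Position Feedback as a Random Delay

From now on, the robot is fully actuated of order $n\ge1$ and starts at rest at $p(0)$. It uses the reference-position-only PhD controller of [1], with roots $-a_1,\dots,-a_n<0$:
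$$\prod_{i=1}^n\Big(1+\frac1{a_i}\frac d{dt}\Big)x=p(s(t)).\tag{4}$$
Let $a=a_1$ be the smallest rate and $\mu$ its multiplicity.

Let $\xi$ be a sum of independent exponential random variables with rates $a_1,\dots,a_n$. Its density $G$ is the impulse response of (4). Write
$$\Phi(t)=\mathbb P(\xi>t),\qquad Q(y)=\min\{t\ge0:\Phi(t)\le y\},\qquad V=\operatorname{Var}\xi=\sum_i a_i^{-2}.$$
Thus $Q(y)$ is the settling time of the step response at relative accuracy $y$.

We use three elementary facts. First, $\Phi(t)\ge e^{-at}$ for $t\ge0$. Second, $\Phi(t+t')\le\Phi(t)\Phi(t')$ for $t,t'\ge0$, because the exponential stages are memoryless. Third, $G$ is an exponential polynomial, so it is eventually decreasing, and both $G$ and $\Phi$ are asymptotic to positive multiples of $t^{\mu-1}e^{-at}$. In particular,
$$Q(y)=\frac1a\Big(\log\frac1y+(\mu-1)\log\log\frac1y\Big)+O(1)\qquad(y\to0).\tag{5}$$

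### B. Motion Predictions for PhD Position Feedback

Define $y_n=x$ and $y_{i-1}=y_i+\dot y_i/a_i$. Then $y_1,\dots,y_n$ are linear functions of the state, $y_0=p(s)$, and $\dot y_i=a_i(y_{i-1}-y_i)$. We use two predictions:

- the *cascade simplex* $\Sigma=\operatorname{conv}(y_0,\dots,y_n)$;
- the *exact prediction* $\Gamma$, which is the closure of the position trajectory with $s$ frozen.

With $s$ frozen, the matrix of the cascade has nonnegative off-diagonal entries and zero row sums. Each future position is therefore a convex combination of $y_0,\dots,y_n$ with state-independent weights. Hence $\Gamma\subseteq\Sigma$, both are Lipschitz motion predictions, and Proposition 1 applies to both. For $n\le2$, $\Sigma$ is the Vandermonde simplex of [1].

**Lemma 1** *(Delay Representation).* For every schedule, $x(t)=\mathbb E\,p(s(t-\xi))$. At time $t$, every point of $\Sigma$ equals $\mathbb E\,p(s(t-\zeta))$ for a random variable $0\le\zeta\le\xi$. For points of $\Gamma$, one can take $\zeta=(\xi-r)^+$ with $r\in[0,\infty]$.

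*Proof.* Solving the cascade gives $y_i(t)=\mathbb E\,p(s(t-\xi_i))$, where $\xi_i$ is the sum of the first $i$ stages. A convex combination amounts to an independent random choice of $i$. For $\Gamma$, evaluate the formula for $x$ at time $t+r$, with $s$ frozen after $t$. ∎

We note one consequence for later use. Once $s\ge L-\epsilon/2$ has held for a time $Q(\epsilon/2L)$, we have $\|x-p(L)\|\le\epsilon$. Therefore
$$T\le\inf\{t:s(t)\ge L-\epsilon/2\}+Q(\epsilon/2L).\tag{6}$$

### C. A Travel Time Bound for Every Path

We measure the difficulty of a path by an inscribed polygon whose edges neither turn nor shrink abruptly.

**Definition 4** *(Scaffold).* Let $\eta>0$ and $\Theta\ge2$. An *$(\eta,\Theta)$-scaffold with $N$ edges* is a sequence $0=b_0\le\dots\le b_N=L$, with edges $e_k=p(b_{k+1})-p(b_k)$, such that:

1. each arc $p([b_k,b_{k+1}])$ lies within $\eta$ of its chord $[p(b_k),p(b_{k+1})]$;
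2. for each $k\le N-2$, there is $\theta_k\in[0,\Theta]$ with $\|e_k-\theta_ke_{k+1}\|\le\eta$.

Every point of a chord is then within $\eta$ of its arc, since the arc meets the hyperplane through that point orthogonal to the chord.

**Proposition 2** *(Travel Time).* Suppose $p$ has an $(\epsilon/12,\Theta)$-scaffold with $N$ edges. Then the governor (1), with $v\equiv\infty$ and prediction $\Sigma$ or $\Gamma$, satisfies
$$T\le N\,Q\Big(\frac1{2\Theta}\Big)+Q\Big(\frac\epsilon{2L}\Big)+\frac{2L}{\kappa\epsilon}.$$

*Proof.* Put $\eta=\epsilon/12$ and $h=Q(1/(2\Theta))$. We use a queueing form of the rising sun lemma. At each of the times $\tau(b_1),\dots,\tau(b_{N-1})$, give a job of duration $h$ to a single server. The server is busy for a total time at most $Nh$. If it is idle at time $t$, then each interval $[t-r,t]$ contains at most $r/h$ arrivals. We show that $\sigma\ge\epsilon/2$ at every idle time $t$.

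Let $k$ be the number of arrivals up to $t$. By Lemma 1, a predicted point has the form $z=\mathbb E\,p(S)$ with $S=s(t-\zeta)$. Let $J$ count the arrivals in $(t-\zeta,t]$. Then $S\in[b_{k-J},b_{k-J+1}]$ and $J\le\xi/h$, so
$$\mathbb P(J\ge j)\le\Phi(jh)\le(2\Theta)^{-j}.$$

Set $\pi_0=1$ and $\pi_j=\theta_{k-j}\pi_{j-1}$ for $1\le j\le k$. By induction,
$$\|e_{k-j}-\pi_je_k\|\le(1+\Theta+\dots+\Theta^{j-1})\eta\le2\Theta^{j-1}\eta.$$
We sum these errors and use condition 1. This shows that $p(S)$ lies within $2\Theta^J\eta$ of $p(b_{k+1})-ce_k$, for a random $c$ with $0\le c\le\pi_0+\dots+\pi_J$. The mean error is at most $2\eta\sum_{j\ge0}2^{-j}=4\eta$.

If $k=0$, then $\mathbb Ec\le1$. Otherwise,
$$\mathbb Ec\le1+\pi_1\sum_{j\ge1}\Theta^{j-1}(2\Theta)^{-j}\le1+\pi_1.$$
So $p(b_{k+1})-(\mathbb Ec)e_k$ lies on chord $k$ or within $\eta$ of chord $k-1$. Hence $z$ is within $6\eta=\epsilon/2$ of the path, and $\sigma\ge\epsilon/2$.

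It follows that $\dot s\ge\kappa\epsilon/2$ at all idle times with $s\le L-\epsilon/2$. These times have total length at most $2L/(\kappa\epsilon)$. Adding the busy time and applying (6) completes the proof. ∎

Every path has such a scaffold with $\lceil12L/\epsilon\rceil$ edges: take equal pieces and $\theta_k=0$. Paths that turn less need far fewer edges.

**Corollary 1** *(Finite Total Curvature).* If $p'$ has total variation $K$ and $\kappa\ge L/\epsilon$, the governor of Proposition 2 satisfies
$$T\le\big(1+24\sqrt{KL/\epsilon}\big)\,Q(1/4)+Q(\epsilon/2L)+2.$$

*Proof.* Let $K(I)$ be the variation of $p'$ on the part of $[0,L]$ in the open concentric triple of an interval $I$. Starting from $[0,L]$, bisect every interval with $|I|K(I)>\eta:=\epsilon/12$. At most $\min\{L/r,\,3Kr/\eta\}$ intervals of length $r$ are bisected. Summing over dyadic $r$ gives $N\le1+4\sqrt{3KL/\eta}$.

Adjacent final intervals differ in length by a factor at most $2$. Otherwise, the triple of the parent of the shorter one would lie in the triple of the longer one, and that parent would not have been bisected. On the interior of the union of two adjacent intervals, $p'$ varies by at most $\eta$ divided by the larger length. Integrating $p'$ gives both scaffold conditions, with $\theta_k$ the ratio of the lengths and $\Theta=2$. ∎

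### D. The Cost of a Turn for Every Schedule

The lower bounds rest on one observation. Averaging cancels a rise of $\langle\nu,p\rangle$ against a fall that follows soon after. A robot confined to the corridor can afford very little cancellation.

**Lemma 2** *(Cost of a Turn).* Let $p$ be $\Lambda$-chord-arc with at most $M$ runs in the unit direction $\nu$, and put $f=\langle\nu,p\rangle$. Every $\epsilon$-safe schedule satisfies
$$\int_0^L|f'(u)|\,\Phi(T-\tau(u))\,du\le4M\Lambda\epsilon.\tag{7}$$
Moreover, if $t_1\le t_2$ and $s(t_1)\le u_1\le u_2\le u_3\le s(t_2)$, then
$$\min\big\{f(u_2)-f(u_3),\ \Phi(t_2-t_1)\,(f(u_2)-f(u_1))\big\}\le C_0M\Lambda\epsilon,\tag{8}$$
where $C_0\ge1$ depends only on $a_1,\dots,a_n$.

*Proof.* Let $0=b_0\le\dots\le b_M=L$ delimit the runs. Let $r_j$ be the first nonnegative time at which $x$ is within $\epsilon$ of $p([b_j,L])$. Then $r_0\le\dots\le r_M\le T$. By safety and continuity, $x(r_j)$ is also within $\epsilon$ of $p([0,b_j])$. The chord-arc condition gives $\|x(r_j)-p(b_j)\|\le(1+\Lambda)\epsilon\le2\Lambda\epsilon$. Hence
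$$\int_0^T|\langle\nu,\dot x\rangle|\,dt\ge\int_0^L|f'|\,du-4M\Lambda\epsilon.$$

By Lemma 1, $x(t)=p(0)+\int_0^L(1-\Phi(t-\tau(u)))\,p'(u)\,du$. So $\langle\nu,\dot x\rangle=g_+-g_-$ almost everywhere, where
$$g_\pm(t)=\int_0^LG(t-\tau(u))\,f'(u)^\pm\,du.$$
We have $\int_0^\infty(g_++g_-)\,dt=\int_0^L|f'|\,du$ and $|g_+-g_-|=g_++g_--2\min\{g_+,g_-\}$. Therefore
$$2\int_0^T\min\{g_+,g_-\}\,dt+\int_T^\infty(g_++g_-)\,dt\le4M\Lambda\epsilon.$$
This proves (7), and it also gives $\int_0^\infty\min\{g_+,g_-\}\,dt\le2M\Lambda\epsilon$.

For (8), put $A=f(u_2)-f(u_1)$, $B=\int_{u_2}^{u_3}f'(u)^-du\ge f(u_2)-f(u_3)$, and $\Delta=t_2-t_1$. We may assume $A,B>0$. Note that $\tau(u)\in[t_1,t_2]$ for $u\in(u_1,u_3)$. Fix $t_0>0$ beyond which $G$ decreases, and define
$$g(t)=\int_{u_2}^{u_3}G(t-\tau(u))\,\mathbf 1\{t_0\le t-\tau(u)\le t_0+1\}\,f'(u)^-\,du.$$
Then $g\le g_-$, $g\le G(t_0)B$, and $\int g\,dt=cB$ with $c=\Phi(t_0)-\Phi(t_0+1)$.

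If $g(t)>0$, then $t-\tau(u)\in[t_0,t_0+1+\Delta]$ for all $u\in(u_1,u_2)$, so $g_+(t)\ge A\,G(t_0+1+\Delta)$. It follows that
$$\min\{g_+,g_-\}\ge g\cdot\min\Big\{1,\frac{A\,G(t_0+1+\Delta)}{G(t_0)B}\Big\}.$$
The ratio $G(t_0+1+\Delta)/\Phi(\Delta)$ is bounded below by a positive constant for $\Delta\ge0$. Integrating over $t$ proves (8). ∎

**Corollary 2** *(Cost of a Bend).* Let $p$ be chord-arc and piecewise $C^2$. Fix $u_1<u_3<L$ such that $p([u_1,u_3])$ is not contained in its chord. Then $\Phi(\tau(u_3)-\tau(u_1))=O(\epsilon)$, uniformly over $\epsilon$-safe schedules.

*Proof.* Choose $p(u_2)$ off the chord. Then $f(u_2)>\max\{f(u_1),f(u_3)\}$ for an open set of directions $\nu$.

Almost every direction has finitely many runs, by Milnor's averaging argument [19]. Indeed, for uniformly random $\nu$, the probability that $f'$ has opposite signs at two points is the angle between the tangents divided by $\pi$. The expected number of sign changes along a finite set is thus at most the total turning angle divided by $\pi$. Now let the set increase to a countable dense set, and use the piecewise continuity of $p'$.

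Fix a direction with both properties, and apply (8) with $t_1\uparrow\tau(u_1)$ and $t_2\downarrow\tau(u_3)$. ∎

### E. Optimality up to Constants at Every Clearance

**Lemma 3** *(Alignment).* Suppose that $\min\{\langle\nu,X\rangle,-\langle\nu,Y\rangle\}\le\eta$ for all unit vectors $\nu$. Then the segment $[X,-Y]$ passes within $\eta$ of the origin. If also $\|X\|\le\rho\|Y\|$ with $\rho\ge1$, then $\|X-\theta Y\|\le4\rho\eta$ for some $\theta\in[0,4\rho]$.

*Proof.* For the first claim, take $\nu$ toward the point of the segment nearest the origin. So $\|(1-\lambda)X-\lambda Y\|\le\eta$ for some $\lambda\in[0,1]$. If $1-\lambda\ge1/(4\rho)$, divide by $1-\lambda$. Otherwise $\eta\ge(\frac34-\frac14)\|Y\|$, so $\|X\|\le2\rho\eta$ and $\theta=0$ works. ∎

**Proposition 3** *(Constant-Factor Optimality).* Let $p$ be $\Lambda$-chord-arc with at most $M$ runs in every direction. For every $\epsilon\in(0,L]$ and every $\mathcal F\supseteq\mathcal C_\epsilon$, the governor (1) with $\kappa\ge L/\epsilon$, $v\equiv\infty$ and prediction $\Sigma$ or $\Gamma$ satisfies
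$$T\le C_2\log(2\Lambda)\Big(1+T^*\Big(\frac{\epsilon}{C_1M\Lambda^3}\Big)\Big).$$
The constants $C_1,C_2$ depend only on $a_1,\dots,a_n$.

*Proof.* Put $C_1=12\cdot1088\,C_0$, $\epsilon'=\epsilon/(C_1M\Lambda^3)$ and $\eta_0=C_0M\Lambda\epsilon'$. Let $s'$ be any $\epsilon'$-safe schedule, with travel time $T'$ at tolerance $\epsilon'$. We turn it into a scaffold with $O(1+T')$ edges.

*Step 1: a lagged sample of the schedule.* Let $h=(\log2)/a$, so that $\Phi(jh)\ge2^{-j}$. For $k\in\mathbb Z$, set
$$w_k=s'(kh),\qquad b_k=\frac34\sum_{j\ge0}4^{-j}w_{k-j}.$$
Then $b_0=0$, $b_k\le w_k$ and $b_{k+1}=(b_k+3w_{k+1})/4$. Consequently,
$$b_{k+2}-b_{k+1}\ge(b_{k+1}-b_k)/4\ge0.\tag{9}$$

*Step 2: the path is nearly straight on $[b_k,w_{k+2}]$.* We claim that, for $b_k\le u_1\le u_2\le u_3\le w_{k+2}$ and every $f=\langle\nu,p\rangle$ with $\|\nu\|=1$,
$$\min\{f(u_2)-f(u_1),\ f(u_2)-f(u_3)\}\le68\Lambda\eta_0.\tag{10}$$
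We may assume $f(u_2)-f(u_3)>\eta_0$ and $f(u_2)\ge f(u_1)$. Let $u'$ be the point of $[u_1,u_2]$ nearest to $w_k$. Either $u'=u_2$, or $u'\ge w_k$ and (8) applies to $(u',u_2,u_3)$ over the duration $2h$. In both cases, $f(u_2)-f(u')\le4\eta_0$. If $u'=u_1$, we are done.

Otherwise $b_k\le u_1<u'\le w_k$. Put
$$r=w_k-b_k=\frac34\sum_{j\ge1}4^{-j}(w_k-w_{k-j})>0.$$
Some $j\ge1$ has $w_k-w_{k-j}\ge2^jr$, since otherwise $r\le\frac34r$. Thus $u_0=w_{k-j}$ satisfies $u_1-u_0\ge2^{j-1}r$. Define
$$X=p(u')-p(u_1),\qquad Y=2^{-j-2}\,(p(u_1)-p(u_0)).$$
Then $\|X\|\le r\le8\Lambda\|Y\|$.

We apply (8) twice over the duration $(j+2)h$. For the triple $(u_0,u_2,u_3)$, together with $f(u_2)\ge f(u_1)$, it gives $\langle\nu,Y\rangle\le\eta_0$. For the triple $(u_0,u_1,u')$ and all directions, it gives the hypothesis of Lemma 3 with $\eta=\eta_0$. So $\|X-\theta Y\|\le32\Lambda\eta_0$ for some $\theta\in[0,32\Lambda]$. Hence $f(u')-f(u_1)=\langle\nu,X\rangle\le64\Lambda\eta_0$, which proves (10).

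*Step 3: the scaffold.* Let $e_k=p(b_{k+1})-p(b_k)$. By (10) and the first part of Lemma 3, each arc is within $68\Lambda\eta_0$ of its chord. By (9), $\|e_k\|\le4\Lambda\|e_{k+1}\|$. Applying (10) and Lemma 3 to $(b_k,b_{k+1},b_{k+2})$ gives
$$\|e_k-\theta_ke_{k+1}\|\le1088\Lambda^2\eta_0=\epsilon/12,\qquad\theta_k\in[0,16\Lambda].$$

For $k\ge k_0=\lfloor T'/h\rfloor+1$, the recursion gives $L-b_k\le\epsilon'+4^{k_0-k}L$. Put $N=k_0+2+\lceil\log_4(24L/\epsilon)\rceil$, so that $L-b_{N-2}\le\epsilon/12$. Replace $b_N$ by $L$ and take $\theta_{N-2}=0$. The result is an $(\epsilon/12,16\Lambda)$-scaffold with $N$ edges.

*Step 4: comparison of times.* Apply (7) to $s'$ in the direction of $p(L)-p(0)$. It gives $\Phi(T')L/\Lambda\le4M\Lambda\epsilon'$, so $\Phi(T')\le\epsilon/(2L)$. Therefore
$$T'\ge Q(\epsilon/2L)\ge a^{-1}\log(2L/\epsilon),$$
and $N=O(1+T')$. Since $Q(1/(32\Lambda))=O(\log(2\Lambda))$, Proposition 2 gives $T\le C_2\log(2\Lambda)(1+T')$. Take the infimum over $s'$. ∎

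### F. Exact Asymptotics of the Minimum Travel Time

Let $p$ be piecewise $C^2$, with curvature $\chi=\|p''\|$ away from the junctions of its pieces. For $\epsilon<1$, put $\gamma=\epsilon^{1/8}$ and
$$\chi_\epsilon(s)=\gamma+\sup_u\Big(\chi(u)-\frac{|u-s|}\gamma\Big),\qquad v(s)=\sqrt{\frac{2(1-\gamma)\epsilon}{V\chi_\epsilon(s)}}.\tag{11}$$
The function $\chi_\epsilon$ is $(1/\gamma)$-Lipschitz and at least $\chi+\gamma$. As $\epsilon\to0$, it converges boundedly to $\chi$ away from the junctions.

**Proposition 4** *(Asymptotic Time Optimality).* Fix a piecewise $C^2$ chord-arc path, let $\epsilon\to0$, and take $\kappa\ge L/\epsilon$.

(i) If $\chi\not\equiv0$, then
$$T^*(\epsilon)=(1+o(1))\sqrt{\frac V{2\epsilon}}\int_0^L\sqrt{\chi(s)}\,ds.$$
The governor (1) with prediction $\Gamma$ and speed limit (11) has $T\le(1+o(1))\,T^*(\epsilon)$.

(ii) If $p$ is a polygon with $q$ maximal segments, then
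$$T^*(\epsilon)=\frac qa\Big(\log\frac L\epsilon+(\mu-1)\log\log\frac L\epsilon\Big)+O(1).$$
The governor (1) with prediction $\Sigma$ or $\Gamma$ and $v\equiv\infty$ has $T\le T^*(\epsilon)+O(1)$.

Both bounds on $T$ hold uniformly over all free spaces $\mathcal F\supseteq\mathcal C_\epsilon$.

*Proof.* When $\mathcal F=\mathcal C_\epsilon$, the governor produces an $\epsilon$-safe schedule by Proposition 1. So it suffices to bound $T$ from above and $T^*$ from below by the stated expressions.

*Upper bound in (ii).* Suppose $s$ has been on its current segment for a time $Q(\epsilon/2L)$. By Lemma 1, every predicted point is an average of path points with weight at most $\epsilon/(2L)$ off that segment. It is therefore within $\epsilon/2$ of the segment, and $\sigma\ge\epsilon/2$. On the first segment this holds from the start. With (6), we obtain $T\le q\,Q(\epsilon/2L)+2$. Now use (5).

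*Lower bound in (ii).* Fix small disjoint intervals around the $q-1$ corners. By Corollary 2 and (5), every $\epsilon$-safe schedule spends at least $Q(\epsilon/L)-O(1)$ crossing each of them. Let $w$ be the right end of the last interval, or $0$ if $q=1$. In the direction of the last segment, (7) gives $(L-w)\,\Phi(T-\tau(w))=O(\epsilon)$. So $T-\tau(w)\ge Q(\epsilon/L)-O(1)$ as well. Add these $q$ durations.

*Upper bound in (i).* Let $t_\epsilon=Q(\epsilon^2)=O(\log(1/\epsilon))$. Consider a time $t$ such that no junction is passed during $[t-t_\epsilon,t]$. Then $W=[s(t-t_\epsilon),s(t)]$ lies in one $C^2$ piece. Since $\dot s\le v=O(\epsilon^{7/16})$,
$$\frac{\max_W\chi_\epsilon}{\min_W\chi_\epsilon}\le1+\frac{|W|}{\gamma^2}=1+O(t_\epsilon\,\epsilon^{3/16})=1+o(\gamma).$$

By Lemma 1, each point of $\Gamma$ is within $L\epsilon^2$ of $\mathbb E\,p(S)$, where $S=s(t-\min\{(\xi-r)^+,t_\epsilon\})\in W$. As a function of $\xi$, $S$ is Lipschitz with constant $\max_Wv$. Hence $\operatorname{Var}S\le V\max_Wv^2$, and Taylor's formula gives
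$$\|\mathbb E\,p(S)-p(\mathbb ES)\|\le\tfrac12\max_W\chi_\epsilon\cdot\operatorname{Var}S\le(1-\gamma)(1+o(\gamma))\,\epsilon.$$
For small $\epsilon$, it follows that $\sigma\ge\gamma\epsilon/2$, and so $\kappa\sigma\ge L\gamma/2\ge v$. Thus $\dot s=v(s)$ at all such times with $s\le L-\epsilon/2$.

The excluded times have total length $O(t_\epsilon)$. By (6), $T\le\int_0^Lds/v+O(\log(1/\epsilon))$. Dominated convergence gives the stated bound.

*Lower bound in (i).* All estimates below are uniform over $\epsilon$-safe schedules.

*Step 1: variance forces deviation.* Fix $0<\lambda<1/(5\Lambda)$ and a point $u_*$ interior to a piece, with $\chi_*=\chi(u_*)>0$. Put $\nu=p''(u_*)/\chi_*$. Choose an open interval $U\ni u_*$ on which $\|p''-\chi_*\nu\|\le\lambda\chi_*$ and $|\langle\nu,p'\rangle|\le\lambda$.

Let $S$ take values in a smaller open interval $U'\ni u_*$, with mean $m$ and variance $\omega$. Then $\mathbb E\,p(S)=p(m)+e$, where $\|e-\chi_*\omega\nu/2\|\le\lambda\chi_*\omega/2$. If $p(u)$ is a path point nearest to $\mathbb E\,p(S)$, then $|u-m|\le2\Lambda\|e\|\le2\Lambda\chi_*\omega$. We fix $U'$ so short that this forces $u\in U$. Then
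$$\operatorname{dist}\big(\mathbb E\,p(S),p([0,L])\big)\ge\langle\nu,e\rangle-\lambda|u-m|\ge(1-5\Lambda\lambda)\,\chi_*\omega/2.\tag{12}$$

*Step 2: safety bounds the variance.* Fix $b_0<b_1<b_2<b_3$ in $U'$, and put $t_i=\tau(b_i)$. Apply Corollary 2 to both halves of $[b_0,b_1]$. Submultiplicativity of $\Phi$ gives $\Phi(t_1-t_0)=O(\epsilon^2)$.

Let $\tilde s=\max\{s,b_0\}$. For $t\in(t_1,t_3)$, the variable $\tilde s(t-\xi)$ lies in $[b_0,b_3]$ and differs from $s(t-\xi)$ with probability $O(\epsilon^2)$. Since $x(t)\in\mathcal C_\epsilon$, (12) yields
$$\operatorname{Var}\tilde s(t-\xi)\le\omega_\epsilon:=\frac{2\epsilon+O(\epsilon^2)}{(1-5\Lambda\lambda)\chi_*}.$$

*Step 3: the variance bounds the mean speed.* Let $\xi'$ be an independent copy of $\xi$, and put $D=(\xi'-\xi)^+$, so that $\mathbb ED^2=V$. By symmetry and the Cauchy–Schwarz inequality,
$$\mathbb E\big[D\,(\tilde s(t-\xi)-\tilde s(t-\xi'))\big]=-\operatorname{Cov}(\tilde s(t-\xi),\xi)\le\sqrt{V\omega_\epsilon}.$$
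When $\xi<\xi'$, monotonicity gives
$$\int_{t_1}^{t_3}\big(\tilde s(t-\xi)-\tilde s(t-\xi')\big)\,dt=\int_{t_3-\xi'}^{t_3-\xi}\tilde s-\int_{t_1-\xi'}^{t_1-\xi}\tilde s\ \ge\ D\,\big(\tilde s(t_3-\xi')-b_1\big).$$
Corollary 2 also shows that $t_3-t_2\to\infty$. Hence $\tilde s(t_3-\xi')\ge b_2$ outside an event of vanishing probability, and
$$(t_3-t_1)\sqrt{V\omega_\epsilon}\ge V(b_2-b_1)-o(1).$$
Let $\epsilon\to0$ and then $b_2\uparrow b_3$. Since $\chi\le(1+\lambda)\chi_*$ on $U$, we obtain
$$\liminf_{\epsilon\to0}\sqrt\epsilon\,\big(\tau(b_3)-\tau(b_1)\big)\ge\sqrt{\frac{1-5\Lambda\lambda}{1+\lambda}}\,\sqrt{\frac V2}\int_{b_1}^{b_3}\sqrt\chi\,ds.\tag{13}$$

*Step 4: summation.* Take any finite union of compact intervals, interior to the pieces, on which $\chi>0$. By compactness, it can be cut into finitely many intervals, each contained in some $U'$. Their crossing periods do not overlap, and for small $\epsilon$ they all end by time $T$. Sum (13) over these intervals. Then let $\lambda\to0$ and let the union exhaust the set where $\chi>0$, up to finitely many points. ∎

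## V. Analytical Examples

We evaluate the bounds for the controller simulated in [1], whose roots all equal $-3$. Thus $a=3$, $\mu=n$ and $V=n/9$. The free space is $\mathcal C_\epsilon$. The formulas below are consequences of the propositions, and we report no simulations.

### A. A Curved Corridor

For a semicircle of radius $\rho$, Proposition 4 gives
$$T^*(\epsilon)\sim\frac\pi3\sqrt{\frac{n\rho}{2\epsilon}},$$
and the governor with speed limit (11) attains this. With the fixed safety gain $3$ used in [1], we have $\dot s\le3\epsilon$ for every prediction, so $T\ge(\pi\rho-\epsilon)/(3\epsilon)$.

A larger gain alone need not help. The Lyapunov prediction simulated in [1] is a ball around $p(s)$ whose radius is proportional to a norm of the state error. It shrinks while $s$ is frozen, so it always stays in the corridor. The robot speed is therefore $O(\epsilon)$, and $T$ is at least of order $1/\epsilon$ for every gain.

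### B. A Polygonal Corridor

For a simple polygonal path with $q$ maximal segments, the cascade simplex with $\kappa=L/\epsilon$ gives
$$T=\frac q3\Big(\log\frac L\epsilon+(n-1)\log\log\frac L\epsilon\Big)+O(1),$$
and no $\epsilon$-safe schedule saves more than a bounded amount of time. The clearance equals $\epsilon$ except within $O(\epsilon)$ of the corners. By (3), a fixed gain $\kappa$ therefore needs at least $(1-o(1))L/(\kappa\epsilon)$.

The large governor gain does not make the control input blow up as $\epsilon\to0$. The input $x^{(n)}$ is a fixed linear combination of the differences $y_{i-1}-y_i$, and each of these has norm at most $L$ by Lemma 1.

## VI. Conclusions

We strengthened the safety and convergence guarantees of time governors to travel time guarantees. For PhD position feedback from rest, a first-order time governor is asymptotically as fast as the best offline schedule on every piecewise $C^2$ chord-arc path. On chord-arc paths with boundedly many runs, it is optimal at every clearance, up to constant factors in time and corridor width.

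The optimality results compare schedules for the fixed controller (4). They do not cover reference velocity feedback, whose impulse response can change sign, and for which we proved only Proposition 1. It also remains open whether the narrowing factor in Proposition 3 can be made independent of $M$.
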